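\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cl}{cl}

\title{Sequentially Balanced Double Reinforcement Learning\\
with One Product-Rate Condition or None}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric double reinforcement learning estimates linear functionals of a weighted Bellman projection of the $Q$-function. Existing guarantees rest on product-rate conditions that tie together four nuisance functions. We show that most of these conditions can be removed. We add to the debiased estimator a correction whose weights are built block by block, so that they balance Bellman moments without depending on the residuals they multiply. If the projected $Q$-function and the Bellman--Riesz representer lie in classes with finite entropy integral, the corrected estimator is efficient under a single product condition. If the working model is correct, no nuisance rate has to be assumed: an explicit estimator attains the restricted-model efficiency bound whenever the $Q$-function alone lies in such a class. It requires neither Bellman completeness nor smoothness of the transition law, the occupancy weights, or the conditional variance. Lower bounds show that the remaining product is unavoidable even for a one-dimensional working class, and that the entropy terms in our bound have the optimal order beyond the root-$n$ range.
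\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} off-policy evaluation; Bellman projection; semiparametric efficiency; balancing weights; misspecification; minimax lower bounds}

\section{Introduction}
\subsection{Motivation}

Long-term effects of a sustained intervention can often be written as linear functionals of the $Q$-function of a Markov decision process. \citet{source} proposed placing a working linear restriction on this function and targeting its weighted Bellman projection, which is defined whether or not the restriction is correct. Their main result, Theorem~2, shows that an automatically debiased estimator, autoDRL, is asymptotically linear and efficient when certain products of nuisance errors are $o_p(n^{-1/2})$. Their Theorem~5 gives the counterpart for a correct working model and estimated optimal weights.

These products limit what the restriction can deliver. A simple working model makes the $Q$-function easy to learn, but the debiasing weight involves a regression on the entire state, which the model leaves unrestricted. An additive $Q$-function with Lipschitz components, estimated at rate $n^{-1/3}$, must be paired with an estimate of this regression that converges faster than $n^{-1/6}$. Nothing in the model supplies such a rate. We therefore ask: \textit{Which of the product-rate conditions are needed for efficient inference?}

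\subsection{Contributions}

We answer this question for the estimand and sampling scheme of \citet{source}, with their transition-domination condition imposed only on level sets of the working class. There are four nuisances: the projected $Q$-function $q$, the Bellman--Riesz representer $\alpha$, its Bellman image $\tau$, and the projection residual $e$. The remainder of autoDRL couples the errors in the pairs $(\tau,q)$, $(e,\alpha)$, and $(\tau,e)$.

\begin{enumerate}
\item \textbf{One product under misspecification.} We construct an estimator for which a finite entropy integral removes the products for $(\tau,q)$ and $(e,\alpha)$. The initial estimates of $q$ and $\alpha$ may then converge at any prespecified rate, however slow (Theorem~\ref{thm:main} and Corollary~\ref{cor:al}).

\item \textbf{No product under correct specification.} When the working model is correct, we construct all initial estimates and attain the restricted-model efficiency bound. The only complexity assumption concerns the $Q$-function (Theorem~\ref{thm:correct}).

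\item \textbf{Matching lower bounds.} No estimator avoids the product for $(\tau,e)$. For entropy exponents above two, neither entropy term in our bound can be improved (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent Section~\ref{sec:setup} defines the estimand, and Section~\ref{sec:challenge} describes the obstacle to removing rate conditions. Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:theory} states the results. The proofs are in the appendices.

\subsection{Related work}

\noindent\textbf{Debiased off-policy evaluation and inverse problems.}
Product-rate conditions underlie double reinforcement learning \citep{ku} and the recent occupancy-ratio approach of \citet{fore}. \citet{uehara} verify them under realizability and completeness. \citet{shi} relax them by higher-order debiasing, which still requires polynomial nuisance rates. The closest result under misspecification is due to \citet{shen}, who treat least-squares solutions of general linear inverse problems. Their bias expansion contains the same products as that of \citet{source}. For a correct finite-dimensional model, it is classical that a consistent estimate of the optimal instrument suffices \citep{newey}. Theorem~\ref{thm:correct} gives this conclusion for infinite-dimensional Bellman models.

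\medskip
\noindent\textbf{Balancing weights and realizability.}
For regression functionals, which correspond to discount factor zero, \citet{hw} obtain efficiency from a Donsker condition on the regression alone. Theorem~\ref{thm:correct} is a dynamic analogue of their result. \citet{wqw} study infinite-horizon balancing with sieves and an estimated conditional expectation. \citet{qmmr} balance stage by stage in finite-horizon problems and, under realizability alone, bound the error by the realized imbalance and the size of the weights. Our coverage condition is a restricted form of the pushforward condition of \citet{xj}, whose tournament has an $n^{-1/4}$ guarantee for finite classes. Ordinary concentrability does not suffice for offline learning from realizability \citep{foster}. One of our initial estimators is a tournament in this tradition; see also \citet{tour}.

\medskip
\noindent\textbf{Sequential methods and lower bounds.}
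Correcting an estimator with sequentially chosen weights is an idea used by \citet{desh} for adaptively collected linear regression data. Our updates use the approachability principle of \citet{blackwell} with an exponential potential \citep{cbl}, in the spirit of defensive forecasting \citep{vovk}. Chaining appears in online regression in \citet{gg}. The step specific to the Bellman equation is a maximum principle, which provides the response that approachability requires without knowledge of the data law. Our lower bounds use the mixture method of \citet{robins} and \citet{bkw}. Related tradeoffs between nuisance error and class complexity are studied for partially linear models by \citet{gu} and \citet{hu}.

\section{Problem setup}\label{sec:setup}
\subsection{Data structure and Bellman operator}

We observe independent trajectories $O_1,\dots,O_n\sim\PP_0$ of fixed length $T$ on standard Borel spaces. A trajectory has initial state $S_0$ and transitions $(X_t,Y_t,S_{t+1})$, where $X_t=(S_t,A_t)$ is a state--action pair and $Y_t$ is a reward. Let $Z=(X,Y,S')$ be the transition at an independent uniform time in $\{0,\dots,T-1\}$. Its law is the pooled transition law, and $\mu$ denotes the law of $X$. For a function $F$ of one transition, $\overline F(O)$ is its average along the trajectory. We write $\PP_n$ for the empirical mean over trajectories, $\|\cdot\|$ for the $L^2$ norm under the true law, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$.

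Fix a target policy $\pi$ and a discount factor $\gamma\in[0,1)$. With $V^\pi h(s):=\int h(s,a)\pi(da\mid s)$, define
\[
Bh(Z):=h(X)-\gamma V^\pi h(S'),\qquad
\cK h(X):=E\{V^\pi h(S')\mid X\},\qquad
\cT h:=h-\gamma\cK h .
\]
Thus $E(Bh\mid X)=\cT h(X)$. The $Q$-function solves $\cT q=r_0$, where $r_0(X):=E(Y\mid X)$. Let $\Lambda_0(\cdot\mid X)$ be the conditional law of $(S',A')$ when $A'\sim\pi(\cdot\mid S')$.

\subsection{Inferential objective}

Let $H$ be a linear working class of bounded measurable functions of $X$, with closure $\overline H$ in $L^2(\mu)$. Let $h\mapsto m(S_0,h)$ be linear, and let $w$ be a weight function.

\begin{enumerate}[label=\textbf{(B\arabic*)},ref=B\arabic*,series=cond]
\item\label{B1} There are known constants $M,C\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item \textit{(Boundedness and continuity)} $|Y|\le M$, $M^{-1}\le w\le M$, and $\|m(S_0,h)\|\le M\|h\|$ for $h\in H$.
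\item \textit{(Level-set domination)} For each $h\in H$ and $t>0$, almost surely,
\[
\Lambda_0(|h|>t\mid X)\le C\mu(|h|>t).
\]
\end{enumerate}
\end{enumerate}

Under \ref{B1}, the maps $B$, $\cT$, and $m$ extend continuously to $\overline H$, and $\cT$ is bounded below there (Lemma~\ref{lem:max}). Hence there is a unique $q_0\in\overline H$ minimizing $E\{w(\cT q-r_0)^2\}$. The estimand is $\psi_0:=E\,m(S_0,q_0)$. By the projection and Riesz representation theorems, there is a unique $\alpha_0\in\overline H$ such that $\tau_0:=\cT\alpha_0$ and $e_0:=\cT q_0-r_0$ satisfy
\begin{equation}\label{eq:normal}
\langle we_0,\cT h\rangle=0,\qquad
\langle w\tau_0,\cT h\rangle=E\,m(S_0,h),\qquad h\in\overline H .
\end{equation}
If the $Q$-function belongs to the working model, then it equals $q_0$ and $e_0=0$.

\begin{enumerate}[label=\textbf{(B\arabic*)},ref=B\arabic*,resume=cond]
\item\label{B2} \textit{(Bounded nuisances)} $|Bq_0|\le M$ and $|B\alpha_0|\le M$ almost surely.
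\end{enumerate}
It follows that $|\tau_0|\le M$ and $|e_0|\le2M$. The autoDRL score and its centered value at the truth are
\[
D(q,\alpha,\tau,e):=m(S_0,q)+\overline{w\tau(Y-Bq)}-\overline{we(B\alpha-\tau)},
\qquad
\Phi_0:=D(q_0,\alpha_0,\tau_0,e_0)-\psi_0 .
\]

We use two results of \citet{source}, solely to identify $\PP_0\Phi_0^2$ as an efficiency bound. Their Condition~C1 comprises \ref{B1}(i), a bounded target-policy density, the domination in \ref{B1}(ii) for \emph{all} measurable sets, and a lower bound on $\cT$ over $\overline H$. Their Condition~C2 bounds $q$ and $\alpha$ in supremum norm over a local model. Together these imply \ref{B1} and \ref{B2} for some $M$ and $C$. Under C1 and C2, $\Phi_0$ is the efficient influence function of the projection parameter in their local nonparametric trajectory model (their Theorem~1). Suppose also that the $Q$-function lies in $\overline H$ and that $w=\sigma_0^{-2}$, where
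\[
\sigma_0^2(X):=E\{(Y-Bq_0)^2\mid X\}.
\]
Then $\Phi_0$ is the efficient influence function in the time-homogeneous Markov model with $Q$-function restricted to $\overline H$ (their Theorem~4).

\section{Inferential challenges from nuisance estimation}\label{sec:challenge}

Given initial estimates, or pilots, $(q_n,\alpha_n,\tau_n,e_n)$, autoDRL is $\PP_nD(q_n,\alpha_n,\tau_n,e_n)$. Theorem~2 of \citet{source} assumes
\begin{equation}\label{eq:old}
\|\tau_n-\tau_0\|\,\|\cT(q_n-q_0)\|+\|\cT\alpha_n-\tau_n\|\,\|e_n-e_0\|=o_p(n^{-1/2}).
\end{equation}
Since $\cT\alpha_n-\tau_n=\cT(\alpha_n-\alpha_0)-(\tau_n-\tau_0)$, verifying \eqref{eq:old} from individual error rates involves three products. The first remains under correct specification. If $\tau_n$ is known only to be consistent, it requires a parametric rate for $q_n$.

In static problems, one avoids this by adjusting the weights until they balance every plausible regression error in the sample. Such weights depend only on covariates, so the weighted residuals keep mean zero. This argument fails for the Bellman equation. The quantities to be balanced, $Bh(Z)$, contain the next state, and so does the residual $Y-Bq_0(Z)$. Weights fitted to the former are in general correlated with the latter.

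We therefore fix each weight before its own next state is revealed. Later weights must then offset the imbalance left by earlier ones, although the transition law is unknown. For efficiency, the adjustments must also vanish in mean square.

\section{Sequentially balanced double reinforcement learning}\label{sec:method}

This section introduces the dictionary to be balanced, the adjustment within one block, and the rule that links the blocks. From each trajectory $O_i$, select one transition $Z_i=(X_i,Y_i,S_i')$ at an independent uniform time. We use the constants
\begin{gather*}
\kappa:=\Big\lceil C\log\frac2{1-\gamma}\Big\rceil,\qquad G:=4M^2,\qquad L:=5M^2\sqrt C,\\
R:=G(1+\sqrt{2\kappa}),\qquad U:=R\Big(1+\frac{8\sqrt\kappa}{1-\gamma}\Big).
\end{gather*}

\subsection{Dictionaries}

Let $\|\cdot\|_\star$ be a known seminorm, finite on $H$, such that $\|f\|\le\|f\|_\star$ for measurable $f$. The supremum norm always qualifies. A \emph{dictionary} is a sequence $\{0\}\subseteq\cF_0\subseteq\cF_1\subseteq\dots\subseteq H$ of sets of functions bounded by $M$, with $|\cF_j|\le2^{2^j}$. Fixing a version of each $h\in\overline H$, define
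\[
\varepsilon_j(h):=\min_{f\in\cF_j}\|h-f\|_\star,\qquad
H_\star:=\Big\{h\in\overline H:\sum_{j\ge0}2^{j/2}\varepsilon_j(h)<\infty\Big\}.
\]

Suppose $\mathcal G\subseteq H$ is bounded by $M$ and its covering numbers satisfy
\[
\int_0^\infty\sqrt{\log N(\epsilon,\mathcal G,\|\cdot\|_\star)}\,d\epsilon<\infty .
\]
Then $\mathcal G$ has nets of size at most $2^{2^i}$ whose radii $\epsilon_i$ satisfy $\sum_i2^{i/2}\epsilon_i<\infty$ \citep[Chapter~2]{tal}. Given countably many such classes, let $\cF_j$ consist of zero and the nets of index $i\le j-2$ for the first $j$ classes. This dictionary places all the classes in $H_\star$, so one need not know which of them contains the truth.

\begin{example}[Working models based on a summary of the state]\label{ex:summary}
Let $H$ consist of the bounded functions of a summary $\phi(X)\in[0,1]^p$. One dictionary places in $H_\star$ all functions bounded by $M$ that are H\"older in $\phi$ of some order above $p/2$, or additive in its coordinates with H\"older components of some order above $1/2$. Condition~\ref{B1}(ii) holds if the conditional law of $\phi(S',A')$ is at most $C$ times the law of $\phi(X)$. That conditional law may depend on the full state in any measurable way. The remaining coordinates may move deterministically and leave the support of the data, so an occupancy ratio need not exist.
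\end{example}

\subsection{Steering weights within a block}

Consider a block $Z_1,\dots,Z_k$ with $k\ge\kappa$ and a direction $h\in H$. Write $\mathbf h:=(h(X_1),\dots,h(X_k))$, and let $|\cdot|_2$ be the Euclidean norm. Form $\lfloor k/\kappa\rfloor$ consecutive groups of size $\kappa$. In each group, \emph{mark} the first index at which $|h(X_i)|$ is largest. The \emph{steering weights} are
\begin{equation}\label{eq:steer}
u_i(h):=R\left[\frac{h(X_i)}{|\mathbf h|_2}
+\frac{8\kappa}{(1-\gamma)\sqrt k}\,\sgn\{h(X_i)\}\,\ind\{i\text{ is marked}\}\right],
\end{equation}
with $0/0:=0$. They depend on the block only through $X_1,\dots,X_k$, and $|u(h)|_2\le U$.

The first term responds to the current-state part of $Bh$. The second controls the next-state part. On average, a group maximum of $|h|$ exceeds the discounted continuation value of $|h|$ from every state, so weight placed there moves the Bellman moment in a known direction.

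\subsection{Sequential balancing and the estimator}

The procedure takes a pilot $h_n\in H$ and a known linear map $h\mapsto\zeta(O,h)$. It seeks weights that make the imbalance
\begin{equation}\label{eq:imb}
\Xi(f):=n^{-1/2}\sum_{i=1}^n\{\zeta(O_i,f)-u_iBf(Z_i)\}
\end{equation}
small for all plausible pilot errors $f$. Choose any sequence $\ell_n=2^{j_n}\to\infty$, with $j_n$ a nonnegative integer and $\ell_n\le\log_2n$, and put $J_n:=\lceil\log_2n\rceil$.

\medskip
\noindent\textbf{Step 1: Links and scales.}
The links of level $j_n$ are the functions $\pm(h_n-f')$ with $f'\in\cF_{j_n}$. Such a link $f$ has scale $\mathsf s_{j_n}(f):=(\widetilde Pf^2+n^{-1/5})^{1/2}$. Here $\widetilde P$ averages over $\lceil\sqrt n\rceil$ held-out draws from $\mu$, independent of the pilots and of the analysis sample. For $j_n<j\le J_n$, the links of level $j$ are the differences $f$ of two elements of $\cF_j$ whose scale $\mathsf s_j(f):=\|f\|_\star$ is positive. To a link $f$ of level $j$, attach
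\[
\theta:=\sqrt{2^j/n}\;f/\mathsf s_j(f),\qquad \nu_\theta:=L^22^j/n,\qquad W_0(\theta):=8^{-2^j}.
\]
Sums over $\theta$ run over all pairs $(j,f)$.

\medskip
\noindent\textbf{Step 2: One pass for each block size.}
For each $k\in\{\kappa,2\kappa,4\kappa,\dots\}$ with $k\le n$, divide the sample into $\lfloor n/k\rfloor$ consecutive blocks $\mathcal I_b$ of sizes $k_b\in[k,2k)$. For $b=1,2,\dots$, give block $b$ the weights \eqref{eq:steer} for the direction
\[
h_b:=\sum_\theta W_{b-1}(\theta)e^{-7k_b\nu_\theta}\,\theta .
\]
Then, with $\cl(y):=\max\{-1,\min(1,y)\}$, compute
\begin{align*}
x_b(\theta)&:=\frac1{2U}\sum_{i\in\mathcal I_b}\big[\cl\{\zeta(O_i,\theta)\}-u_i\cl\{B\theta(Z_i)\}\big],\\
W_b(\theta)&:=W_{b-1}(\theta)\exp\{x_b(\theta)-7k_b\nu_\theta\}.
\end{align*}

\noindent\textbf{Step 3: Selection.}
Return the weights of the largest $k$ whose final value of $\sum_\theta W_b(\theta)$ is at most one. If there is no such $k$, return zero weights. Larger blocks give smaller weights, so this step finds a small adequate adjustment without knowledge of the pilot errors.

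\medskip
We run the procedure twice. The first run uses $q_n$ and $\zeta^q(O,h):=m(S_0,h)-\overline{w\tau_nBh}$ and returns $u^q$. The second uses $\alpha_n$ and $\zeta^\alpha(O,h):=-\overline{we_nBh}$ and returns $u^\alpha$. The estimator is
\begin{equation}\label{eq:est}
\begin{aligned}
\widehat\psi_n:={}&\PP_nD(q_n,\alpha_n,\tau_n,e_n)
+\frac1n\sum_{i=1}^nu_i^q\{Y_i-Bq_n(Z_i)+e_n(X_i)\}\\
&-\frac1n\sum_{i=1}^nu_i^\alpha\{B\alpha_n(Z_i)-\tau_n(X_i)\}.
\end{aligned}
\end{equation}
When $e_n\equiv0$, we skip the second run and set $u^\alpha=0$. The estimator then depends on the pilots and on $w$ only through $q_n$ and $w\tau_n$.

\section{Efficiency theory and inference}\label{sec:theory}

We begin with a fixed weight and a possibly misspecified working model. We then treat correct specification, and finally give lower bounds.

\subsection{Asymptotic theory under misspecification}

\begin{enumerate}[label=\textbf{(B\arabic*)},ref=B\arabic*,resume=cond]
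\item\label{B3} \textit{(Bounded, independent pilots)} The pilots are independent of the analysis sample. The functions $q_n,\alpha_n\in H$ are bounded by $M$, and $w\tau_n$ and $we_n$ are bounded by $2M^2$.
\end{enumerate}
Write $\delta_\tau:=\|\tau_n-\tau_0\|+n^{-1/2}$ and $\delta_e:=\|e_n-e_0\|+n^{-1/2}$. Let $\Gamma_n(h_n,h_0,\delta)$ be the smaller of $\sqrt n\,\delta\|h_n-h_0\|$ and
\begin{equation}\label{eq:Gamma}
\sqrt{\ell_n}\,\big(\|h_n-h_0\|+n^{-1/10}\big)
+\min_{j_n\le J\le J_n}\Big\{\sum_{j=j_n}^J2^{j/2}\varepsilon_j(h_0)+\sqrt n\,\delta\,\varepsilon_J(h_0)\Big\}.
\end{equation}
Finally, let $\eta_n:=2^{2-\ell_n}+2n\exp\{-n^{1/10}/(8M^4)\}$, which tends to zero.

\begin{theorem}[Finite-sample expansion]\label{thm:main}
Suppose \ref{B1}--\ref{B3} hold and $n\ge\kappa$. Conditionally on the pilots, there is an event $\cE_n$ of probability at least $1-\eta_n$ such that
\[
E\Big\{\ind_{\cE_n}\sqrt n\,\big|\widehat\psi_n-\psi_0-\PP_n\Phi_0\big|\Big\}
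\le c\Big\{\sqrt n\,\delta_\tau\delta_e+\Gamma_n(q_n,q_0,\delta_\tau)+\Gamma_n(\alpha_n,\alpha_0,\delta_e)\Big\},
\]
where $c$ depends only on $M$, $C$, and $\gamma$.
\end{theorem}

The first choice in $\Gamma_n$ gives back the three products of Section~\ref{sec:challenge}. The second replaces a product by the tail of an entropy series, which leads to the following conditions.

\begin{enumerate}[label=\textbf{(B\arabic*)},ref=B\arabic*,resume=cond]
\item\label{B4} \textit{(Entropy and slow consistency)} $q_0,\alpha_0\in H_\star$, and $\|q_n-q_0\|+\|\alpha_n-\alpha_0\|=o_p(\ell_n^{-1/2})$.
\item\label{B5} \textit{(One product)} $\tau_n$ and $e_n$ are consistent in $L^2(\mu)$, and $\|\tau_n-\tau_0\|\,\|e_n-e_0\|=o_p(n^{-1/2})$.
\end{enumerate}

\begin{corollary}[Asymptotic linearity]\label{cor:al}
Under \ref{B1}--\ref{B5},
\[
\widehat\psi_n-\psi_0=\PP_n\Phi_0+o_p(n^{-1/2}).
\]
Hence $\sqrt n(\widehat\psi_n-\psi_0)\rightsquigarrow N(0,\PP_0\Phi_0^2)$. The sample variance of $D(q_n,\alpha_n,\tau_n,e_n)$ is consistent for $\PP_0\Phi_0^2$.
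\end{corollary}

Under C1 and C2, the estimator is therefore efficient for the projection target. Averaging over a fixed number of cross-fitting folds gives the same expansion for the full sample.

To illustrate, suppose $q_0$ and $\alpha_0$ are additive and Lipschitz, with pilot errors of order $n^{-1/3}$. If $\tau_n$ and $e_n$ have errors of order $n^{-0.1}$ and $n^{-0.45}$, the first term in \eqref{eq:old} is too large. If these two rates are exchanged, the second term is too large. Corollary~\ref{cor:al} applies in both cases. The two sets of conditions are not nested, however: \eqref{eq:old} can hold without \ref{B5} when the errors in $\tau_n$ and $\cT\alpha_n$ cancel.

\subsection{Correct specification and optimal weighting}

When $e_0=0$, we may take $e_n=0$, and \ref{B5} reduces to consistency. Consistency requires no smoothness, so every assumption on the pilots can be dropped.

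\begin{enumerate}[label=\textbf{(B\arabic*)},ref=B\arabic*,resume=cond]
\item\label{B6} \textit{(Correct specification)} $\cT q_0=r_0$ for some $q_0\in H_\star$, and a known sequence in $H$ is dense in $\overline H$.
\end{enumerate}
Appendix~\ref{app:correct} uses $O(\sqrt n)$ trajectories to construct a pilot $q_n$ and an estimate $\omega_n$ of the optimal reward weight $\tau_0/\sigma_0^2$. Let $\widehat\psi_n^{\rm opt}$ be the estimator \eqref{eq:est} computed from the remaining trajectories, with $e_n=0$ and with $\omega_n$ in place of $w\tau_n$.

\begin{theorem}[Efficiency without nuisance-rate assumptions]\label{thm:correct}
Suppose \ref{B6} holds, and \ref{B1} and \ref{B2} hold for the unknown weight $w=\sigma_0^{-2}$. Then
\[
\widehat\psi_n^{\rm opt}-\psi_0
=\PP_n\Big\{m(S_0,q_0)-\psi_0+\overline{\sigma_0^{-2}\tau_0(Y-Bq_0)}\Big\}+o_p(n^{-1/2}).
\]
Under the conditions of Theorem~4 of \citet{source}, the estimator therefore attains the restricted-model efficiency bound.
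\end{theorem}

This removes both the influence-function consistency condition and the product-rate condition from Theorem~5 of \citet{source}, at the price of an entropy condition on $q_0$. The functions $\alpha_0$, $\tau_0$, and $\sigma_0^2$ need not belong to any small class. In Example~\ref{ex:summary}, efficient inference requires only smoothness of the $Q$-function in the summary $\phi$, whatever the dimension of the full state.

\subsection{Sharpness}

Suppose $\varepsilon_j(h_0)=O(2^{-j/\beta})$, which corresponds to metric entropy of order $\epsilon^{-\beta}$. If $\beta<2$, then $h_0\in H_\star$. If $\beta>2$ and $n^{-1/(2+\beta)}\le\delta\le1$, taking $2^J\asymp n\delta^2$ in \eqref{eq:Gamma} gives
\begin{equation}\label{eq:slow}
n^{-1/2}\,\Gamma_n(h_n,h_0,\delta)=O\big\{\delta\,(n\delta^2)^{-1/\beta}\big\}.
\end{equation}
The next theorem shows that this rate and the product $\delta_\tau\delta_e$ cannot be improved.

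\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma\in(0,1)$, $T=1$, $w\equiv1$, and $a,b\in(0,1/8]$. In cases (ii) and (iii), let also $\beta>2$, $a\ge n^{-1/(2+\beta)}$, and $b=(na^2)^{-1/\beta}$. In each case there are a working class, a functional, a dictionary in supremum norm, fixed pilots, and a finite family of laws satisfying \ref{B1}--\ref{B3} with $M=4$ and $C=2$, such that throughout the family:
\begin{enumerate}[label=(\roman*)]
\item $\dim H=1$, $\alpha_n=\alpha_0$, $\|q_n-q_0\|\le ab$, $\|\tau_n-\tau_0\|\le a$, and $\|e_n-e_0\|\le b$;
\item $e_n=e_0=0$, $\|\tau_n-\tau_0\|\le a$, and $\varepsilon_j(q_0)\le16\cdot2^{-j/\beta}$ for all $j$;
\item $\|e_n-e_0\|\le a$, $\|\tau_n-\tau_0\|\le ab$, $\|q_n-q_0\|\le ab$, and $\varepsilon_j(\alpha_0)\le16\cdot2^{-j/\beta}$ for all $j$.
\end{enumerate}
In each case, every estimator $\widetilde\psi_n$ satisfies $\Pr(|\widetilde\psi_n-\psi_0|\ge\gamma^2ab/8)\ge7/16$ under some law in the family.
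\end{theorem}

By Theorem~\ref{thm:main} and \eqref{eq:slow}, the error of $\widehat\psi_n$ is $O_p(n^{-1/2}+ab)$ uniformly over all problems that meet the constraints of any one case. This is therefore the minimax rate whenever $ab\ge n^{-1/2}$. Case (i) shows that uniform root-$n$ estimation requires the product in \ref{B5} to be $O(n^{-1/2})$. Cases (ii) and (iii) show that the entropy exponent two cannot be raised for either $q_0$ or $\alpha_0$ in a uniform guarantee.

\section{Conclusion}

Two of the three error products in semiparametric double reinforcement learning can be replaced by entropy conditions inside the working model. The third is a cost of misspecification that no estimator avoids. When the working model is correct, an entropy condition on the $Q$-function replaces all rate assumptions.

These results concern statistical attainability. The dictionary can have exponentially many elements, and we do not claim that the estimator is computationally efficient. It also requires upper bounds on $M$ and $C$. \citet{source} note that their asymptotic linearity result survives when domination is replaced by boundedness of $\cT$; our argument needs \ref{B1}(ii). The boundary exponent $\beta=2$ is not settled here.

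\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Sequential balancing proofs}

Throughout, \ref{B1} holds, and $c$ denotes a constant that depends only on $(M,C,\gamma)$ and may change between occurrences.

\subsection{Technical lemmas}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $h\in H$, and let $Z_1,\dots,Z_\kappa$ be independent copies of $Z$. Let $I$ be the first index maximizing $|h(X_i)|$, and put $\mathsf N(h):=E|h(X_I)|$. Then
\begin{equation}\label{eq:max}
E\big[\sgn\{h(X_I)\}Bh(Z_I)\big]\ge\frac{1-\gamma}{1+\gamma}\,\mathsf N(h)\ge\frac{1-\gamma}2\,\|\cK h\|_{L^\infty(\mu)}.
\end{equation}
Moreover, $\|\cT h\|\le\|Bh\|\le2\sqrt C\|h\|$ and $\|h\|\le\{1+2\sqrt\kappa/(1-\gamma)\}\|\cT h\|$.
\end{lemma}

\begin{proof}
Let $p(t):=\mu(|h|>t)$. By \ref{B1}(ii) and Fubini's theorem, $|\cK h|\le\int_0^\infty\min\{1,Cp(t)\}\,dt$ almost surely. Concavity of $p\mapsto1-e^{-\kappa p}$ and the choice of $\kappa$ give
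\[
1-(1-p)^\kappa\ge1-e^{-\kappa p}\ge(1-e^{-\kappa/C})\min(1,Cp)\ge\frac{1+\gamma}2\min(1,Cp).
\]
Integrating at $p=p(t)$ yields $\mathsf N(h)\ge\frac{1+\gamma}2\|\cK h\|_{L^\infty(\mu)}$. Conditioning on $X_1,\dots,X_\kappa$ shows that the left side of \eqref{eq:max} equals
\[
E\big[\sgn\{h(X_I)\}\cT h(X_I)\big]\ge\mathsf N(h)-\gamma\|\cK h\|_{L^\infty(\mu)}.
\]
These two bounds prove \eqref{eq:max}.

The same expectation is at most $E\max_i|\cT h(X_i)|\le\sqrt\kappa\|\cT h\|$. Hence $\|\cK h\|\le2\sqrt\kappa\|\cT h\|/(1-\gamma)$, and $h=\cT h+\gamma\cK h$ gives the inverse bound. Finally, Jensen's inequality and \ref{B1}(ii) give $E\{V^\pi h(S')^2\}\le C\int_0^\infty2tp(t)\,dt=C\|h\|^2$, which bounds $\|Bh\|$.
\end{proof}

\begin{lemma}[Steering inequality]\label{lem:steer}
Let $k\ge\kappa$ and $h\in H$. The weights \eqref{eq:steer} satisfy $|u(h)|_2\le U$. For every $g$ with $\|g\|_\infty+\sqrt k\|g\|\le R$,
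\[
E\sum_{i=1}^ku_i(h)Bh(Z_i)\ge k|\langle g,\cT h\rangle|.
\]
\end{lemma}

\begin{proof}
At most $k/\kappa$ indices are marked, which gives the norm bound. Put $\mathsf a:=E|\mathbf h|_2$ and $\mathsf b:=\|\cK h\|_{L^\infty(\mu)}$. If $\mathsf a=0$, both sides of the inequality vanish, so assume $\mathsf a>0$.

Condition on the $X_i$ and apply the Cauchy--Schwarz inequality. The first term of \eqref{eq:steer} then contributes at least $R(\mathsf a-\sqrt k\,\mathsf b)$ to the left side. By \eqref{eq:max} and $\lfloor k/\kappa\rfloor\ge k/(2\kappa)$, the second contributes at least $2R\sqrt k\,\mathsf b$. The left side is thus at least $R(\mathsf a+\sqrt k\,\mathsf b)$. Since $k|\langle g,\cK h\rangle|\le k\|g\|\mathsf b\le R\sqrt k\,\mathsf b$, it remains to show that $k|\langle g,h\rangle|\le R\mathsf a$.

Let $\mathbf h_{-1}$ omit the first coordinate of $\mathbf h$, and put $\varrho:=|h|/(|h|+\mathsf a)$. Exchangeability, followed by Jensen's inequality given $X_1$, yields
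\[
\mathsf a=kE\frac{h(X_1)^2}{|\mathbf h|_2}
\ge kE\frac{h(X_1)^2}{|h(X_1)|+|\mathbf h_{-1}|_2}\ge kE(|h|\varrho).
\]
Because $\varrho\le|h|/\mathsf a$, we also have $k\|\varrho\|^2\le1$. The identity $|h|=|h|\varrho+\mathsf a\varrho$ now gives
\[
kE|gh|\le\|g\|_\infty\mathsf a+k\mathsf a\|g\|\|\varrho\|\le\mathsf a\big(\|g\|_\infty+\sqrt k\|g\|\big)\le R\mathsf a .\qedhere
\]
\end{proof}

In the next two lemmas, $h_n\in H$ is fixed and bounded by $M$. The map $\zeta$ is fixed and satisfies, for some $g$ with $\|g\|_\infty\le G$,
\begin{equation}\label{eq:zeta}
\|\zeta(\cdot,h)\|\le L\|h\|,\qquad E\,\zeta(O,h)=\langle g,\cT h\rangle,\qquad h\in\overline H .
\end{equation}

\begin{lemma}[Supermartingale property]\label{lem:super}
Fix the held-out sample, and suppose every link satisfies $\|f\|\le\mathsf s_j(f)$. If $k\|g\|^2\le\kappa G^2$, then $\sum_\theta W_b(\theta)$ is a supermartingale in the pass with block size $k$.
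\end{lemma}

\begin{proof}
All expectations are conditional on the blocks before block $b$. Since $k_b<2k$, we have $\|g\|_\infty+\sqrt{k_b}\|g\|\le R$. Define the linear functional
\[
\xi_b(f):=E\sum_{i\in\mathcal I_b}\{\zeta(O_i,f)-u_i(h_b)Bf(Z_i)\}.
\]
Lemma~\ref{lem:steer} gives $\xi_b(h_b)\le0$.

Fix $\theta$, and abbreviate $\zeta_i:=\zeta(O_i,\theta)$, $B_i:=B\theta(Z_i)$, and $\nu:=k_b\nu_\theta$. Both $E\zeta_i^2$ and $EB_i^2$ are at most $\nu_\theta$. Write $x:=x_b(\theta)=(x'-x'')/2$, where
\[
x':=U^{-1}\sum_i\cl(\zeta_i),\qquad x'':=U^{-1}\sum_iu_i\cl(B_i).
\]
From $|y-\cl(y)|\le y^2$ and $|u_i|\le U$, we obtain $Ex\le\xi_b(\theta)/(2U)+\nu$.

By the Cauchy--Schwarz inequality, $(x'')^2\le\sum_i\cl(B_i)^2$, and the terms on the right are independent. Using $\cosh y\le e^{y^2/2}$, and $e^{y/2}\le1+y$ on $[0,1]$, we get $E\cosh x''\le e^{\nu}$.

Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $E\exp\{\pm\cl(\zeta_i)/U\}\le\exp(\pm E\zeta_i/U+2\nu_\theta)$. Also $(k_bE\zeta_i)^2\le k_b\|g\|^2\nu\le U^2\nu$. Independence therefore gives
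\[
E\cosh x'\le e^{2\nu}\cosh(k_bE\zeta_i/U)\le e^{3\nu}.
\]
By convexity, $E\cosh x\le e^{3\nu}$. The inequality $e^x\le x+2\cosh x-1$ yields
\[
Ee^{x}\le\frac{\xi_b(\theta)}{2U}+\nu+2e^{3\nu}-1
\le\frac{\xi_b(\theta)}{2U}+\nu+e^{6\nu}
\le\frac{\xi_b(\theta)}{2U}+e^{7\nu}.
\]
Multiply by $W_{b-1}(\theta)e^{-7k_b\nu_\theta}$ and sum over $\theta$. By the definition of $h_b$,
\[
E\sum_\theta W_b(\theta)\le\sum_\theta W_{b-1}(\theta)+\frac{\xi_b(h_b)}{2U}\le\sum_\theta W_{b-1}(\theta).\qedhere
\]
\end{proof}

\begin{lemma}[Guarantees for the selected weights]\label{lem:bal}
Let $\delta:=\|g\|+n^{-1/2}$. There is an event $\cE$ of probability at least $1-\eta_n/2$ such that, for every fixed bounded $\rho$ and every fixed $h_0\in\overline H$,
\begin{align}
E\Big\{\ind_\cE\Big|n^{-1/2}\sum_iu_i\rho(Z_i)\Big|\Big\}&\le c\,\delta\big\{\|\rho\|_\infty+\sqrt n\,\|E(\rho\mid X)\|\big\},\label{eq:noise}\\
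E\{\ind_\cE|\Xi(h_n-h_0)|\}&\le c\,\Gamma_n(h_n,h_0,\delta).\label{eq:bal}
\end{align}
\end{lemma}

\begin{proof}
\textbf{The event.}
Up to sign, there are at most $n$ links of level $j_n$, each bounded by $2M$. By Hoeffding's inequality, all of them satisfy $\|f\|\le\mathsf s_{j_n}(f)$ except with probability $n\exp\{-n^{1/10}/(8M^4)\}$. Links of higher level always satisfy $\|f\|\le\mathsf s_j(f)$.

Let $k_*$ be the largest block size in the grid with $k_*\|g\|^2\le\kappa G^2$. It exists because $k=\kappa$ qualifies. Either $2k_*>n$ or $2k_*\|g\|^2>\kappa G^2$, so $k_*^{-1/2}\le\sqrt2\,\delta$.

Level $j$ has at most $4^{2^j}$ links, so $\sum_\theta W_0(\theta)\le\sum_{j\ge j_n}2^{-2^j}\le2^{1-\ell_n}$. Let $\cE$ be the event that all scales are valid and the pass with block size $k_*$ meets the criterion of Step~3. Lemma~\ref{lem:super} and Markov's inequality give $\Pr(\cE)\ge1-\eta_n/2$. On $\cE$, the selected block size is at least $k_*$, and hence
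\begin{equation}\label{eq:size}
|u|_2\le U\sqrt{n/k_*}\le c\sqrt n\,\delta .
\end{equation}

\noindent\textbf{Weighted residuals.}
Write $\rho=E(\rho\mid X)+\rho^\circ$. By \eqref{eq:size} and the Cauchy--Schwarz inequality, the first part contributes at most $c\sqrt n\,\delta\|E(\rho\mid X)\|$ to \eqref{eq:noise}.

Let $u^{(k)}$ be the weights from the pass with any fixed block size $k$. Given the earlier blocks and the $X_i$ of the current block, the current weights are fixed, and the $\rho^\circ(Z_i)$ in that block are independent and centered. The variables $u_i^{(k)}\rho^\circ(Z_i)$ are therefore orthogonal, and
\[
E\Big|n^{-1/2}\sum_iu_i^{(k)}\rho^\circ(Z_i)\Big|\le U\|\rho\|_\infty k^{-1/2}.
\]
Summing over the geometric grid of sizes $k\ge k_*$ accounts for the selection and gives $c\,\delta\|\rho\|_\infty$. This proves \eqref{eq:noise}.

\medskip
\noindent\textbf{Imbalance in a fixed direction.}
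For fixed $f\in\overline H$, split $\Xi(f)$ into the centered sum of the $\zeta(O_i,f)$, its mean, and the weighted sum. By \eqref{eq:zeta} and \eqref{eq:size},
\begin{equation}\label{eq:crude}
E\{\ind_\cE|\Xi(f)|\}\le L\|f\|+\sqrt n\,\|g\|\,\|\cT f\|+c\sqrt n\,\delta\|Bf\|\le c\sqrt n\,\delta\|f\|.
\end{equation}
Taking $f=h_n-h_0$ gives the first bound in the definition of $\Gamma_n$.

\medskip
\noindent\textbf{Imbalance on a link.}
Let $\theta$ come from a link $f$ of level $j$. On $\cE$, the selected pass ends with $W(\theta)\le1$ and $W(-\theta)\le1$. Since $x_b$ is odd in $\theta$ and $\sum_bk_b\nu_\theta=L^22^j$, this gives $|\sum_bx_b(\theta)|\le(7L^2+3)2^j$. Removing the clipping, we obtain
\[
\sqrt n\,|\Xi(\theta)|\le2U(7L^2+3)2^j+\sum_{i=1}^n\big\{\zeta(O_i,\theta)^2+U\,B\theta(Z_i)^2\big\}.
\]
The right side does not depend on the selected block size. Given a held-out sample with valid scales, its mean is at most $c2^j$. Rescaling gives
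\begin{equation}\label{eq:link}
E\{\ind_\cE|\Xi(f)|\}\le c\,2^{j/2}E\,\mathsf s_j(f).
\end{equation}
This also holds for a difference with $\|f\|_\star=0$, since then $\Xi(f)=0$ almost surely.

\medskip
\noindent\textbf{Chaining.}
Let $f_j\in\cF_j$ attain $\varepsilon_j(h_0)$. For $j_n\le J\le J_n$, write
\[
h_n-h_0=(h_n-f_{j_n})+\sum_{j=j_n+1}^J(f_{j-1}-f_j)+(f_J-h_0).
\]
The first term is a link with expected scale at most $\|h_n-h_0\|+\varepsilon_{j_n}(h_0)+n^{-1/10}$. The $j$th summand has scale at most $2\varepsilon_{j-1}(h_0)$. Apply \eqref{eq:link} to these terms and \eqref{eq:crude} to the last one. Minimizing over $J$ gives $c$ times \eqref{eq:Gamma}, which proves \eqref{eq:bal}.
\end{proof}

\subsection{Fixed-weight theory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the pilots. By \eqref{eq:normal}, the maps $\zeta^q$ and $\zeta^\alpha$ satisfy the mean condition in \eqref{eq:zeta} with $g=w(\tau_0-\tau_n)$ and $g=w(e_0-e_n)$, respectively. Both functions are bounded by $G$. The norm condition follows from \ref{B3}, Lemma~\ref{lem:max}, and $\|\overline F\|\le\|F\|$. Lemma~\ref{lem:bal} therefore applies to both runs, with $\delta\le M\delta_\tau$ and $\delta\le M\delta_e$. Let $\cE_n$ be the intersection of the two events, and let $\Xi^q$ and $\Xi^\alpha$ be the two imbalances \eqref{eq:imb}.

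Put $\rho^q:=Y-Bq_0+e_n$ and $\rho^\alpha:=B\alpha_0-\tau_n$. By linearity in $q$ and $\alpha$, the definition \eqref{eq:est} can be rewritten as
\begin{align*}
\widehat\psi_n={}&\PP_nD(q_0,\alpha_0,\tau_n,e_n)
+n^{-1/2}\{\Xi^q(q_n-q_0)+\Xi^\alpha(\alpha_n-\alpha_0)\}\\
&+\frac1n\sum_{i=1}^n\{u_i^q\rho^q(Z_i)-u_i^\alpha\rho^\alpha(Z_i)\}.
\end{align*}
If $e_n\equiv0$, the terms with superscript $\alpha$ vanish identically.

The imbalances are controlled by \eqref{eq:bal}. The functions $\rho^q$ and $\rho^\alpha$ are bounded by $c$, with conditional means $e_n-e_0$ and $\tau_0-\tau_n$ given $X$. Because $\sqrt n\,\delta_\tau\ge1$ and $\sqrt n\,\delta_e\ge1$, \eqref{eq:noise} shows that the last sum contributes at most $c\sqrt n\,\delta_\tau\delta_e$ to the claimed bound.

It remains to consider $F:=D(q_0,\alpha_0,\tau_n,e_n)-D(q_0,\alpha_0,\tau_0,e_0)$. Conditioning on $X$ gives
\begin{align*}
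\PP_0F&=E\big[w\{-(\tau_n-\tau_0)e_0-(e_n-e_0)\tau_0+e_n\tau_n-e_0\tau_0\}\big]\\
&=E\{w(\tau_n-\tau_0)(e_n-e_0)\}.
\end{align*}
Boundedness gives $\|F\|\le c(\delta_\tau+\delta_e)$. Thus $E|\sqrt n\,\PP_nF|\le\|F\|+\sqrt n|\PP_0F|\le c\sqrt n\,\delta_\tau\delta_e$. Adding the three bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:al}]
Condition~\ref{B5} gives $\sqrt n\,\delta_\tau\delta_e=o_p(1)$. Take $J=J_n$ in \eqref{eq:Gamma}. Since $\sqrt n\le2^{J_n/2}$ and both $\delta_\tau$ and $\delta_e$ are bounded, the term in braces is at most $c\sum_{j\ge j_n}2^{j/2}\varepsilon_j(h_0)$. This tends to zero for $h_0\in H_\star$. The other term is $o_p(1)$ by \ref{B4} and $\ell_n\le\log_2n$. The expansion follows from Theorem~\ref{thm:main} and the conditional Markov inequality.

By \eqref{eq:normal}, $\PP_0\Phi_0=-\langle we_0,\cT\alpha_0\rangle=0$, so the central limit theorem applies. Finally, the $L^2$ distance between the estimated and true scores is at most $c$ times the sum of the four pilot errors. Conditional Markov's inequality makes their empirical $L^2$ distance $o_p(1)$, and the law of large numbers gives consistency of the sample variance.
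\end{proof}

\section{Pilots under correct specification}\label{app:correct}

Assume the conditions of Theorem~\ref{thm:correct}, and put $\omega_0:=\tau_0/\sigma_0^2$, so that $|\omega_0|\le M^2$. Each pilot uses its own sample of $n':=\lceil\sqrt n\rceil$ trajectories, with one random transition from each.

Let $\cF':=\cF_{\lfloor(\log_2n)/4\rfloor}$, and form $\lfloor n'/\kappa\rfloor$ groups of size $\kappa$ from the first sample. For $f,f'\in\cF'$, let $\widehat t(f,f')$ be the average over groups of
\[
\sgn\{(f-f')(X_I)\}\{Bf(Z_I)-Y_I\},
\]
where $I$ is the first maximizer of $|(f-f')(X_i)|$ in the group. Let $q_n$ minimize $\max_{f'\in\cF'}\widehat t(f,f')$ over $f\in\cF'$.

\begin{lemma}[Pilot for the $Q$-function]\label{lem:q}
$\|q_n-q_0\|=O_p(n^{-1/16})$.
\end{lemma}

\begin{proof}
Let $t(f,f'):=E\,\widehat t(f,f')$. The summands are bounded by $3M$ and $\log|\cF'|\le n^{1/4}$, so Hoeffding's inequality gives $\max|\widehat t-t|=O_p(n^{-1/8})$. Since $q_0\in H_\star$, some $f^\circ\in\cF'$ has $\|f^\circ-q_0\|=o(n^{-1/8})$. As $\cT q_0=r_0$,
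\[
\max_{f'}t(f^\circ,f')\le E\max_{i\le\kappa}|\cT(f^\circ-q_0)(X_i)|\le c\|f^\circ-q_0\|.
\]
Both $\widehat t(q_n,f^\circ)$ and $\widehat t(f^\circ,q_n)$ are at most $\max_{f'}\widehat t(f^\circ,f')$. For fixed $f$ and $f'$, the sum $t(f,f')+t(f',f)$ is the left side of \eqref{eq:max} with $h=f-f'$. Hence $\mathsf N(q_n-f^\circ)=O_p(n^{-1/8})$. Finally, $\|h\|^2\le2M\,\mathsf N(h)$ whenever $|h|\le2M$.
\end{proof}

Let $h^{(1)},h^{(2)},\dots$ be the dense sequence in \ref{B6}. Let $\omega^{(1)},\omega^{(2)},\dots$ list the rational-valued simple functions bounded by $M^2$ on a countable algebra that generates the Borel sets. For every $\mu$, these are $L^2(\mu)$-dense among functions bounded by $M^2$. By Lemma~\ref{lem:max}, $\|\alpha_0\|\le c_0:=M\{1+2\sqrt\kappa/(1-\gamma)\}$.

Let $\PP'$ denote the mean over the second sample, and put $p:=\lceil\log n\rceil$. Let $\mathcal A_n$ consist of zero and those $h^{(l)}$, $l\le p$, with $\|h^{(l)}\|_\infty\le p$ and $\PP'(h^{(l)})^2\le(c_0+1)^2$. Let $\omega_n$ minimize
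\[
\max_{h\in\mathcal A_n}\PP'\big\{\tfrac12\omega^2(Y-Bq_n)^2+m(S_0,h)-\omega Bh\big\}
\]
over $\omega\in\{\omega^{(1)},\dots,\omega^{(p)}\}$. This is the dual Riesz criterion of \citet{source}, written in terms of the reward weight and with a squared residual standing in for $\sigma_0^2$.

\begin{lemma}[Pilot for the optimal weight]\label{lem:omega}
$\|\omega_n-\omega_0\|=o_p(1)$.
\end{lemma}

\begin{proof}
The construction involves $O(p^2)$ sample means of functions with $L^2$ norm $O(p^2)$. By Chebyshev's inequality and a union bound, their largest deviation from the population means is $o_p(1)$. By Lemma~\ref{lem:q} and \eqref{eq:normal}, the criterion is therefore uniformly within $o_p(1)$ of
\[
\mathcal R(\omega,h):=\tfrac12E(\sigma_0^2\omega^2)+\langle\omega_0-\omega,\cT h\rangle .
\]
Also $\max_{h\in\mathcal A_n}\|h\|\le c_0+2$ with probability tending to one. Comparing $\omega_n$ with the candidate closest to $\omega_0$ gives
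\[
\max_{h\in\mathcal A_n}\mathcal R(\omega_n,h)\le\tfrac12E(\sigma_0^2\omega_0^2)+o_p(1).
\]
Fix $\epsilon\in(0,1)$ and $l$ with $\|h^{(l)}-\alpha_0\|\le\epsilon$. Then $h^{(l)}\in\mathcal A_n$ with probability tending to one. Since $\cT\alpha_0=\sigma_0^2\omega_0$,
\[
\mathcal R(\omega_n,h^{(l)})\ge\mathcal R(\omega_n,\alpha_0)-c\epsilon
=\tfrac12E(\sigma_0^2\omega_0^2)+\tfrac12\|\sigma_0(\omega_n-\omega_0)\|^2-c\epsilon .
\]
The claim follows because $\sigma_0^2\ge M^{-1}$ and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Apply Theorem~\ref{thm:main} with $w=\sigma_0^{-2}$, $\tau_n=\sigma_0^2\omega_n$, and $e_n=0$. Condition~\ref{B3} holds by construction. As noted in the proof of that theorem, the term involving $\alpha_n$ is absent. We have $\delta_e=n^{-1/2}$, so $\sqrt n\,\delta_\tau\delta_e=\delta_\tau=o_p(1)$ by Lemma~\ref{lem:omega}. Lemma~\ref{lem:q} and $q_0\in H_\star$ give $\Gamma_n(q_n,q_0,\delta_\tau)=o_p(1)$, as in the proof of Corollary~\ref{cor:al}. This proves the expansion on the analysis sample. Restoring the $O(\sqrt n)$ trajectories used for pilots and scales changes the average of $\Phi_0$ by $O_p(n^{-3/4})$.
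\end{proof}

\section{Lower-bound proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is one action. The state $x=(z,v,d)$ is uniform on $[0,1]\times\{\pm1\}^2$, the reward takes values $y\in\{\pm1\}$, and $m(x,h):=v\,h(x)$. Let $\lambda_1,\lambda_2,\dots$ be the Rademacher functions of $z$, which are orthonormal, centered, and $\{\pm1\}$-valued. Put
\[
N:=\big\lceil64\exp\{12n\max(a,b)^2\}\big\rceil .
\]
Each family is indexed by $\sigma\in\{\pm1\}$ and $\lambda\in\{\lambda_1,\dots,\lambda_N\}$. With respect to the uniform law, the densities of $(x,y,x')$ in the three cases are
\begin{align*}
\text{(i)}\quad&1+a\lambda(z)v'+\sigma b\lambda(z)y,\\
\text{(ii)}\quad&1+a\,v\lambda(z')+\sigma b\lambda(z)y,\\
\text{(iii)}\quad&1+\tfrac14dy+b\lambda(z)v'+\sigma a\{d\lambda(z')+\tfrac\gamma4\lambda(z)y\}.
\end{align*}
They are positive and bounded by two, and the marginal law of $x$ is uniform. Domination thus holds with $C=2$ for all measurable sets. Take $H=\operatorname{span}\{v\}$ in case (i) and $H=\operatorname{span}\{v,\lambda_1,\lambda_2,\dots\}$ otherwise. In all cases, set $q_n=0$ and $\tau_n=v$.

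\medskip
\noindent\textbf{Case (i).}
Here $\cT v=v-\gamma a\lambda$ and $r_0=\sigma b\lambda$. Therefore
\[
\alpha_0=\frac v{1+\gamma^2a^2},\qquad \psi_0=-\frac{\sigma\gamma ab}{1+\gamma^2a^2},\qquad q_0=\psi_0v .
\]
The function $\tau_0$ is the projection of $v$ onto the span of $\cT v$, so $\|\tau_0-v\|\le a$. Also $\|e_0\|\le\|r_0\|=b$. Take $e_n=0$ and $\alpha_n=\alpha_0$, which is the same for all laws in the family.

\medskip
\noindent\textbf{Case (ii).}
Here $\cT\lambda=\lambda-\gamma av$, while $\cT$ fixes $v$ and the other $\lambda_l$. The function $q_0=\sigma b(\lambda+\gamma av)$ solves $\cT q_0=r_0=\sigma b\lambda$. Hence $e_0=0$, $\psi_0=\sigma\gamma ab$, and $\|q_0\|_\infty\le2b$. Checking \eqref{eq:normal} on the basis gives $\tau_0=v+\gamma a\lambda$ and $\alpha_0=(1+\gamma^2a^2)v+\gamma a\lambda$. Take $e_n=0$ and $\alpha_n=v$.

\medskip
\noindent\textbf{Case (iii).}
Here $\cT v=v-\gamma b\lambda$, $\cT\lambda=\lambda-\sigma\gamma ad$, and $4r_0=d+\sigma\gamma a\lambda$. The other $\lambda_l$ are fixed by $\cT$ and orthogonal to $v$, $\lambda$, and $d$, so $q_0,\alpha_0\in\operatorname{span}\{v,\lambda\}$. Since $\langle v,\cT h\rangle=\langle v,h\rangle$ on $H$, the function $\tau_0$ is the projection of $v$ onto $\cT\overline H$.

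The function $r_1:=4r_0+\sigma\gamma^2ab\,v$ has norm at least one. It spans the orthogonal complement of $\{\cT v,\cT\lambda\}$ in $\operatorname{span}\{v,\lambda,d\}$. It follows that $\|\tau_0-v\|=|\langle v,r_1\rangle|/\|r_1\|\le ab$ and
\[
q_0=-\tfrac14\sigma\gamma^2ab\,\alpha_0,\qquad
\psi_0=-\tfrac14\sigma\gamma^2ab\,\|\tau_0\|^2,\qquad
\|e_0+d/4\|\le a .
\]
Because $\|\cK h\|\le\|h\|/8$ on $H$, we have $\|\alpha_0-v\|\le\frac87\|\tau_0-\cT v\|\le2b$. Hence $\|\alpha_0-v\|_\infty\le3b$ and $\|q_0\|_\infty\le ab$. Take $e_n=-d/4$ and $\alpha_n=v$.

\medskip
\noindent\textbf{Dictionaries.}
In all three cases, $q_0$ and $\alpha_0$ are bounded by two, so \ref{B1}--\ref{B3} hold with $M=4$. In case (i), take $\cF_j=\{0,v\}$ for all $j$. In cases (ii) and (iii), take $\cF_j=\{0,v\}$ while $2^{2^j}<4N+2$, and thereafter add every $q_0$ and $\alpha_0$ in the family. In these two cases $b\le a$ and $na^2\ge1$, so $\log_2(4N+2)\le26na^2$. The relevant approximation error is therefore zero when $2^j\ge26na^2$. Otherwise it is at most
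\[
3b\le3\cdot26^{1/\beta}\,2^{-j/\beta}\le16\cdot2^{-j/\beta}.
\]

\noindent\textbf{Indistinguishability.}
Write the density with $\lambda=\lambda_l$ as $p_\circ+\Delta_l$, where $p_\circ=1$ in cases (i) and (ii) and $p_\circ=1+dy/4$ in case (iii). The function $p_\circ$ is at least $3/4$ and does not depend on $(z,z')$. Orthogonality and centering of the $\lambda_l$ give $\int\Delta_l=0$ and $\int\Delta_l\Delta_{l'}/p_\circ=0$ for $l\ne l'$. Also $|\Delta_l|\le3\max(a,b)$, so $\int\Delta_l^2/p_\circ\le12\max(a,b)^2$.

Let $\mathbb Q_\sigma$ be the uniform mixture over $l$ of the $n$-fold product laws, and let $\mathbb Q_\circ$ be the product law for $p_\circ$. Then
\[
\chi^2(\mathbb Q_\sigma,\mathbb Q_\circ)
=\frac1{N^2}\sum_{l,l'}\Big(1+\int\frac{\Delta_l\Delta_{l'}}{p_\circ}\Big)^n-1
\le\frac{\exp\{12n\max(a,b)^2\}}N\le\frac1{64}.
\]
Each mixture is thus within total variation distance $1/16$ of $\mathbb Q_\circ$, and the two are within $1/8$ of each other. Every test of $\sigma$ has average error probability at least $7/16$.

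In each family, the sign of $\psi_0$ determines $\sigma$, and $|\psi_0|\ge\gamma^2ab/8$. An estimate with error below $\gamma^2ab/8$ has the sign of $\psi_0$. Applying the testing bound to the sign of $\widetilde\psi_n$ completes the proof.
\end{proof}

\end{document}
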